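# Optimal Preprocessing for Nearest-Neighbor Search with Piecewise Affine Dissimilarities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Faragó, Linder, and Lugosi proved that linearly many dissimilarity calculations in preprocessing can bring the average number per nearest-neighbor query down to $O(1)$. We determine how far this preprocessing can be cut. Let the $n$ sample points and the query be independent with a common Riemann integrable density of bounded support in $\mathcal R^d$, with $d$ fixed. Let the dissimilarity be a polyhedral norm, dynamic time warping with absolute-value cost, or any piecewise affine function satisfying two regularity conditions. With $mn$ calculations in preprocessing, where $0\le m<d$ is fixed, the optimal expected number per query is $\Theta(n^{1-\lfloor m\rfloor/d})$. At $m=d$ it falls to $O(1)$. The lower bound covers all adaptive randomized algorithms, even with a constant approximation factor and a sufficiently small constant error probability. For the Euclidean metric we obtain the same order for pivot-based preprocessing, and a lower bound with $2m$ in place of $m$ for arbitrary preprocessing. An example shows that the bounded-error lower bound does not extend to all norms.**

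***Index Terms*—Average complexity, dynamic time warping, log-concave distributions, lower bounds, nearest-neighbor search, preprocessing.**

## I. Introduction

When dissimilarities are expensive to evaluate, building a search structure may cost far more than using it. Vidal's algorithm [1] calculates all pairwise dissimilarities of the $n$ sample points. Faragó, Linder, and Lugosi [2] showed that $kn$ calculations are enough. They compare each sample point with $k$ fixed points, called a basis or *pivots*, and prove under a regularity condition that a query then needs $O(1)$ calculations on average. The algorithm of [3] uses a similar table. The query cost cannot be improved in order, but one may ask whether the table is wasteful. A dissimilarity between two sample points says something about both of them, and the pairs could be chosen adaptively.

The lower bounds known to us address other questions. Krauthgamer and Lee [4] relate the complexity of black-box search to the doubling dimension. Volnyansky and Pestov [5] treat pivot tables in growing dimension. Hetland [6] proves the optimality of pivoting at query time when the distances within the sample are available. The closest results in spirit are the trade-off of Borodin *et al.* [7] between preprocessing and search, and the bounds of Karp *et al.* [8] for sequences of queries. Both count comparisons, which have finitely many outcomes. A dissimilarity calculation returns an exact real number, and this is what makes linear preprocessing useful in the first place. We know of no earlier trade-off of this kind for such calculations.

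In this paper we find the trade-off, up to constant factors, for regular piecewise affine dissimilarities on $\mathcal R^d$ and data with a Riemann integrable density. The class includes the $\ell_1$ and $\ell_\infty$ metrics and a standard form of dynamic time warping (DTW), the motivating example of [2]. The answer is a staircase. With $m<d$ calculations per sample point, no algorithm improves in order on a table of $\lfloor m\rfloor$ pivots. In particular, for a polyhedral norm the algorithm of [2] can be run with $dn$ calculations in preprocessing, whereas any correct algorithm using $(d-\epsilon)n$ needs $\Omega(n^{1/d})$ per query.

Counting unknowns does not prove this. Indeed, in every dimension we construct a smooth norm for which three calculations per point suffice, with error probability tending to zero.

Section II describes the model and the algorithm that attains the bound. Section III contains the lower bound and the results for other norms. Section IV discusses what remains open.

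## II. The Model and the Algorithm

We write $|\cdot|$ for the Euclidean norm. The triangle inequality is not assumed, and distinct points may have dissimilarity zero.

*Definition 1:* A continuous symmetric function $\rho:\mathcal R^d\times\mathcal R^d\to[0,\infty)$ is a *regular dissimilarity* if it has the following two properties.

i) There is an integer $L$ such that $\rho(x,y)\le L|x-y|$ for all $x,y$, and every set $\{y:\rho(x,y)\le t\}$ can be covered by $L$ Euclidean balls of radius $Lt$.

ii) For every closed cube $H$ there are $z_1,\dots,z_d\in\mathcal R^d$ such that $\Phi(x)=(\rho(x,z_1),\dots,\rho(x,z_d))$ is bi-Lipschitz on $H$ in the Euclidean metric.

*Definition 2:* The function $\rho$ is *piecewise affine* if $\mathcal R^{2d}$ can be partitioned into a finite number $M$ of convex Borel sets, called pieces, on each of which $\rho$ is affine.

*Example 1:* Let $\rho(x,y)=\max_l\langle a_l,x-y\rangle$ be given by a polyhedral norm, the $a_l$ corresponding to the facets of the unit ball. The first maximizing index defines the pieces, and i) is clear. For ii), choose $d$ facets with independent normals, and a point $v_l$ in the relative interior of each. If $z_l=-Tv_l$ with $T$ large, then $\rho(x,z_l)=T+\langle a_l,x\rangle$ on $H$. These $d$ points are also a basis in the sense of [2].

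*Example 2:* The DTW dissimilarity of two real sequences of length $d$ is the minimum of $\sum|x_a-y_b|$ over the paths of pairs $(a,b)$ from $(1,1)$ to $(d,d)$ with steps $(1,0),(0,1),(1,1)$. The signs of the differences $x_a-y_b$, together with the first minimizing path, define the pieces.

The diagonal path gives $\rho(x,y)\le\sqrt d\,|x-y|$. Every $y_b$ is matched, so $y$ lies within $\rho(x,y)$ of one of the at most $d^d$ sequences made of entries of $x$. This proves i). If $s\in\{-1,1\}^d$ and $T$ is large, the diagonal path is optimal between $x\in H$ and $Ts$, because every other path has more pairs. Thus $\rho(x,Ts)=dT-\langle s,x\rangle$, and $d$ independent sign vectors give ii).

*Example 3:* The Euclidean metric is regular. With $z_l=-Te_l$, the derivative of $\Phi$ tends to the identity uniformly on $H$ as $T\to\infty$. It is not piecewise affine when $d\ge2$.

The sample points $X_1,\dots,X_n$ and the query point $X$ lie in a closed cube $H$. An algorithm knows $\rho$ and $H$ but sees the points only through *calculations*. A calculation returns the exact value $\rho(u,v)$, where each argument is a sample point named by its index, an explicitly specified point of $\mathcal R^d$, or, during the search, the query.

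The algorithm makes $P_n$ calculations in preprocessing and $F_n$ during the search, and then outputs an index. Its decisions may be arbitrary Borel functions of the previous results and a random seed. Storage and all other computation are free, as in [9]. In the lower bounds we also give the algorithm the coordinates of $X$.

The following is a pivot table of the kind used in [2], [3], with any number $j\in\{0,\dots,d\}$ of columns. Searching by a partial set of coordinates goes back at least to [10].

*Algorithm 1:* **Preprocessing.** Let $\phi$ consist of the first $j$ coordinates of $\Phi$. Store $\phi(X_i)$ for every $i$, using $jn$ calculations.

**Search.**

STEP 1: Calculate $\Phi(X)$, which determines $X$.

STEP 2: For every $i$, set
$$\gamma_i=\min\{\rho(X,y):y\in H,\ \phi(y)=\phi(X_i)\}.$$

STEP 3: Calculate $\rho(X,X_i)$ in increasing order of $\gamma_i$. Stop when no points remain or the next $\gamma_i$ exceeds the least value found. Output the best point found.

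Since $\gamma_i\le\rho(X,X_i)$, the output is always a nearest neighbor.

## III. Probabilistic Analysis

Let $X,X_1,\dots,X_n$ be independent with a common density $f$, which the algorithm may know.

*Condition A:* The density $f$ is bounded, is continuous almost everywhere, and vanishes outside $H$.

This includes the continuous densities of bounded support, which satisfy the regularity condition of [2] for every norm. We begin with the routine upper bound.

*Theorem 1:* If $\rho$ is regular and Condition A holds, then Algorithm 1 has $E(F_n)=O(n^{1-j/d})$.

*Proof:* The case $j=0$ is trivial. Let $j\ge1$ and $R_i=\min_{l\ne i}|X-X_l|$. Step 3 examines $X_i$ only if $\gamma_i\le\min_l\rho(X,X_l)\le LR_i$. In that case
$$\phi(X_i)\in\phi(\{y\in H:\rho(X,y)\le LR_i\}).$$
This set is independent of $X_i$ and has $j$-dimensional volume $O(R_i^j)$. By ii), $\Phi(X_i)$ has a bounded density of bounded support, and hence so does $\phi(X_i)$. Therefore $E(F_n)\le d+O(nE(R_1^j))$.

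Around each of the $n$ exchangeable points $X,X_2,\dots,X_n$, take the open ball whose radius is half the distance to the closest of the others. These balls are disjoint and lie in a fixed bounded set, so $E(R_1^d)=O(1/n)$. Jensen's inequality finishes the proof. □

Fix $\chi\ge1$. We say that the algorithm *errs* if its output $\hat\imath$ satisfies $\rho(X,X_{\hat\imath})>\chi\min_l\rho(X,X_l)$. Our main result is the following.

*Theorem 2:* Let $\rho$ be regular and piecewise affine, let Condition A hold, and let $0\le m<d$. There are $c,\delta>0$ and $n_0$, depending only on $\rho,f,m,\chi$, such that for $n\ge n_0$ every algorithm with $E(P_n)\le mn$ and error probability at most $\delta$ satisfies
$$E(F_n)\ge c\,n^{1-\lfloor m\rfloor/d}.$$

*Remark:* Theorem 1 with $j=\lfloor m\rfloor$ matches this bound with an exact algorithm that never errs. Some restriction on $\delta$ is necessary: a full table on a fraction $m/d$ of the sample finds the nearest neighbor with probability about $m/d$ at constant expected cost.

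The plan of the proof is as follows. As in [8], we account for the preprocessing together with a sequence of searches. An observer who remembers everything has a uniform conditional distribution on a convex set. A volume estimate shows that a fixed fraction of the points stay uncertain in $d-\lfloor m\rfloor$ directions. A potential argument shows that a typical search substantially changes the distributions of few of them. By log-concavity, the others keep a definite chance of lying very close to the query without being reported.

Put $j=\lfloor m\rfloor$ and $\epsilon=(j+1-m)/2$. After one preprocessing, run the search on independent queries $Q_1,\dots,Q_N$, each time from the state left by the preprocessing. Let $\hat\imath_1,\dots,\hat\imath_N$ be the outputs. Assume that
$$N\,E(F_n)\le\epsilon n. \tag{1}$$
The expected total number of calculations is then at most $(j+1-\epsilon)n$.

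By Condition A, a sufficiently fine cubic grid gives $f$ a lower Riemann sum of at least $1-\epsilon/(4d)$. Thus the distribution is a mixture of uniform distributions on finitely many equal cubes and a remainder of weight at most $\epsilon/(4d)$. Rescale so that these cubes have side one, which changes only constants. Let $w>0$ be the least of their weights, so that $f\ge w$ almost everywhere on each of them.

Generate each sample point by first choosing its component. Let $J$ be the set of indices whose component is a cube, and let $H_i$ be the cube of $i\in J$.

At the start, the observer is told all components, all seeds, and the points $X_i$ with $i\notin J$. The observer sees each query when it arrives. At each calculation it learns both the value and the piece containing the pair of arguments. Let $\mathcal F_s$ be its information after the $s$th search, with $\mathcal F_0$ that after preprocessing. Put $\mathbf X=(X_i)_{i\in J}$. For a convex set $K$, let $v(K)$ be its volume within its affine hull, a point having volume one.

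*Lemma 1:* Let $\theta_s$ be the number of calculations up to stage $s$. Given $\mathcal F_s$, the vector $\mathbf X$ is uniform on a convex set $K_s\subset\mathcal R^{d|J|}$ of codimension at most $\theta_s$, and
$$E\log\frac1{v(K_s)}\le E(\theta_s)\log M+dn.$$

Let $\Sigma_{i,s}$ be the covariance matrix of $X_i$ given $\mathcal F_s$. For $\sigma\in(0,1)$, let $\mathcal L_s$ be the set of $i\in J$ for which $\Sigma_{i,s}$ has at least $d-j$ eigenvalues that are at least $\sigma^2$.

*Lemma 2:* There is a $\sigma\in(0,1)$, depending only on $d,M,\epsilon$, such that (1) implies $E|\mathcal L_s|\ge\epsilon n/(2d)$ for $0\le s\le N$.

These lemmas are proved in Appendices A and B. We fix this $\sigma$.

Let $0<r\le1/2$. For $i\in J$, say that $X_i$ *covers* $x$ if $x\in(1-r)X_i+rH_i$. This implies $|x-X_i|\le r\sqrt d$. Define
$$g_{i,s}(x)=r^{-d}\Pr\{X_i\text{ covers }x\mid\mathcal F_s\}.$$
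This is the conditional density of $(1-r)X_i+rY$, where $Y$ is an independent uniform point of $H_i$. Denote its mean by $\mu_{i,s}$. Its covariance is
$$\Gamma_{i,s}=(1-r)^2\Sigma_{i,s}+\frac{r^2}{12}\,\mathrm{Id}.$$
Set
$$V_{i,s}=\sqrt{\det\Gamma_{i,s}},\qquad \mathcal E_{i,s}=\{x:|\Gamma_{i,s}^{-1/2}(x-\mu_{i,s})|\le1/20\}.$$
We use $I_B$ for the indicator of an event $B$.

*Lemma 3:* For $i\in J$ we have $\mathcal E_{i,s}\subset H_i$. Moreover, there are events $U_{i,s}\in\mathcal F_{s+1}$, $0\le s<N$, with the following properties.

a) Outside $U_{i,s}$, we have $g_{i,s+1}(x)\ge2^{-9d}/V_{i,s}$ for every $x\in\mathcal E_{i,s}$.

b) For every $V_*>0$,
$$E\left(\sum_{s<N}\frac{I_{\{V_{i,s}\ge V_*\}}I_{U_{i,s}}}{V_{i,s}}\ \middle|\ \mathcal F_0\right)\le\frac{12800\,d}{V_*}.$$

The proof is in Appendix C. Part a) holds at every point of the ellipsoid, so it can be applied at the query that guided the search. The bound in b) does not grow with $N$.

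*Proof of Theorem 2:* Below, $c_1,C_1,C_2$ are positive constants that depend only on $\rho,f,m,\chi$. Assume (1). Let $Z_s$ be the number of indices $i\in J$, other than $\hat\imath_{s+1}$, for which $X_i$ covers $Q_{s+1}$. We estimate $E(Z_s)$ from both sides.

Since $Q_{s+1}$ and $\hat\imath_{s+1}$ are $\mathcal F_{s+1}$-measurable, Lemma 3a) gives
$$
\begin{aligned}
E(Z_s\mid\mathcal F_{s+1})&=r^d\sum_{i\in J,\ i\ne\hat\imath_{s+1}}g_{i,s+1}(Q_{s+1})\\
&\ge2^{-9d}r^d\sum_{i\in\mathcal L_s}\frac{I_{\{Q_{s+1}\in\mathcal E_{i,s}\}}-I_{U_{i,s}}-I_{\{\hat\imath_{s+1}=i\}}}{V_{i,s}}.
\end{aligned}\tag{2}
$$
We treat the three terms in the numerator separately.

The query $Q_{s+1}$ is independent of $\mathcal F_s$, and $\mathcal E_{i,s}\subset H_i$. Hence
$$\Pr\{Q_{s+1}\in\mathcal E_{i,s}\mid\mathcal F_s\}\ge w\,\omega_d\,20^{-d}V_{i,s},$$
where $\omega_d$ is the volume of the unit ball. By Lemma 2, the first term contributes at least $c_1nr^d$ to $E(Z_s)$.

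For $i\in\mathcal L_s$, the formula for $\Gamma_{i,s}$ gives
$$V_{i,s}\ge V_*:=(\sigma/2)^{d-j}(r/4)^j.$$
By Lemma 3b), the expected loss from the second term, summed over all $s<N$, is at most $C_1nr^{d-j}$. The third term involves at most one index, so its loss is at most $C_1r^{d-j}$ for each $s$. Consequently,
$$\frac1N\sum_{s<N}E(Z_s)\ge c_1nr^d-C_1r^{d-j}\left(\frac nN+1\right).\tag{3}$$

For the other direction, let $B_s$ be the number of sample points with $\rho(Q_{s+1},X_l)\le\chi Lr\sqrt d$. A covering point has dissimilarity at most $Lr\sqrt d$ from the query, so $Z_s\le B_s$. If $Z_s=B_s=1$, the output has dissimilarity greater than $\chi Lr\sqrt d$, and the search errs. Thus
$$Z_s\le I_{\{\text{search }s+1\text{ errs}\}}+B_s(B_s-1).$$
Given $Q_{s+1}$, the variable $B_s$ is binomial. Its success probability is $O(r^d)$, by i) and the boundedness of $f$. Writing $p_e$ for the error probability of the algorithm, we obtain
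$$E(Z_s)\le p_e+C_2(nr^d)^2.\tag{4}$$

Now choose
$$\kappa=\frac{c_1}{4C_2},\qquad r=(\kappa/n)^{1/d},\qquad N=\left\lceil\frac{4C_1}{c_1}r^{-j}\right\rceil.$$
For large $n$ we have $r\le1/2$, and $r^{-j}/n\to0$ because $j<d$. Hence, for all large $n$, (3) and (4) give
$$p_e\ge\kappa\left(c_1-C_2\kappa-\frac{C_1r^{-j}}N-\frac{C_1r^{-j}}n\right)>\frac{c_1\kappa}4.$$
Set $\delta=c_1\kappa/4$. An algorithm with $p_e\le\delta$ must then violate (1), so $E(F_n)>\epsilon n/N$. Since $N=O(n^{j/d})$, the theorem follows. □

For the Euclidean metric, the conditional distributions are no longer log-concave. Considering one sample point at a time still gives the following result, proved in Appendix D.

*Theorem 3:* Let $\rho$ be Euclidean, let Condition A hold, and fix $\epsilon\in(0,1]$ and an integer $0\le j<d$. There are $c,\delta>0$ such that the following holds for all large $n$. If the error probability is at most $\delta$, and on average at least $\epsilon n$ sample points each take part in at most $j$ preprocessing calculations, then $E(F_n)\ge c\,n^{1-j/d}$.

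A calculation involves at most two sample points, so at most $2P_n/(j+1)$ points take part in more than $j$. Thus $E(P_n)\le mn$ with $2m<d$ forces
$$E(F_n)=\Omega(n^{1-\lfloor2m\rfloor/d})$$
for every algorithm with small enough error probability.

Call the preprocessing *pivot-based* if some set of sample points of expected size $o(n)$, possibly chosen adaptively, meets every calculated pair of sample points. Outside that set, at most $P_n/(j+1)$ points take part in more than $j$ calculations. For such preprocessing and $m<d$, Theorems 1 and 3 therefore give the optimal order $n^{1-\lfloor m\rfloor/d}$.

The last result, proved in Appendix E, shows that Theorem 2 cannot be extended to all norms when $d\ge4$.

*Theorem 4:* For every $d\ge2$ and every density satisfying Condition A, there is a smooth norm on $\mathcal R^d$, arbitrarily close to the Euclidean norm, that admits an algorithm with $P_n=3n$ and $F_n=3$ which finds the exact nearest neighbor with probability $1-O(1/n)$.

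## IV. Conclusion

For regular piecewise affine dissimilarities and densities satisfying Condition A, constant expected search cost requires $(d-o(1))n$ calculations in preprocessing, and $dn$ suffice. Below this threshold, each additional full column of the pivot table reduces the optimal search cost by a factor of order $n^{1/d}$. A fixed fraction of a column, however it is spent, gains at most a constant factor. Thus, for polyhedral norms, the leading constant in the preprocessing cost of [2] with a smallest basis is the best possible.

For the Euclidean metric with arbitrary preprocessing, we have only placed the threshold between $dn/2$ and $dn$. Theorem 4 shows that closing this gap for bounded-error algorithms must use more than the smoothness and strict convexity of the norm.

## Appendix A

*Proof of Lemma 1:* Initially, $\mathbf X$ is conditionally uniform on the unit cube $\prod_{i\in J}H_i$. Let $\mathbf c$ be its center. Revealing a new query does not affect the conditional distribution. The algorithm's next action is determined by the observer's information, so it reveals nothing further.

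Suppose that $\mathbf X$ is uniform on a convex set $K$ before a calculation. We reveal the result in two steps.

First reveal the piece. This replaces $K$ by one of at most $M$ convex subsets $K'$, chosen with probability proportional to its volume. Almost surely $K'$ has the same affine hull as $K$, and the conditional expectation of $v(K)/v(K')$ is at most $M$.

Next reveal the value, which is an affine function on $K'$. If it is constant there, put $K''=K'$ and $\xi=0$. Otherwise, revealing it amounts to revealing $\xi=\langle u,\mathbf X-\mathbf c\rangle$ for a known unit vector $u$ parallel to $K'$. By Fubini's theorem, $\mathbf X$ becomes uniform on a convex section $K''$ of one dimension less, and the density of $\xi$ is $v(K'')/v(K')$. Hence, conditionally on the first step,
$$E\left(e^{-\pi\xi^2}\frac{v(K')}{v(K'')}\right)\le\int e^{-\pi t^2}dt=1.$$

It follows that
$$W=\frac{M^{-\theta}\exp(-\pi\sum\xi^2)}{v(K)}$$
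is a nonnegative supermartingale starting at one. Here $K$ is the current set, and the sum runs over the $\theta$ calculations made so far. Stage $s$ is an almost surely finite stopping time, so $E(W)\le1$ at that stage.

Each vector $u$ is parallel to the current affine hull and orthogonal to all later ones. These vectors are therefore orthonormal, and $\sum\xi^2\le|\mathbf X-\mathbf c|^2\le dn/4$. Using $\log W\le W-1$, we get
$$\log\frac1{v(K_s)}\le W-1+\theta_s\log M+dn.$$
Taking expectations proves the lemma. □

## Appendix B

*Proof of Lemma 2:* Condition on $\mathcal F_s$. Let $\mathbf G$ be an independent centered Gaussian vector with covariance $\sigma^2\mathrm{Id}$, and let $h$ denote differential entropy.

The components of $\mathbf X+\mathbf G$ parallel and orthogonal to $K_s$ are independent. The parallel component has entropy at least $\log v(K_s)$, since adding independent noise cannot decrease entropy. The orthogonal component is Gaussian of dimension at most $\theta_s$. Thus
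$$h(\mathbf X+\mathbf G)\ge\log v(K_s)-\theta_s\log(1/\sigma).$$

Entropy is subadditive, and for a given covariance it is largest for the Gaussian distribution. Therefore
$$h(\mathbf X+\mathbf G)\le\frac12\sum_{i\in J}\log\det\big(2\pi e(\Sigma_{i,s}+\sigma^2\mathrm{Id})\big).$$
Every eigenvalue of $\Sigma_{i,s}$ is at most $d$, so it contributes at most $C_0=\frac12\log(2\pi e(d+1))$ to the right-hand side. An eigenvalue below $\sigma^2$ contributes at most $C_0-\log(1/\sigma)$. Each $i\in J\setminus\mathcal L_s$ has at least $j+1$ such eigenvalues. Combining the two bounds gives
$$(j+1)|J\setminus\mathcal L_s|\le\theta_s+\frac{\log(1/v(K_s))+C_0dn}{\log(1/\sigma)}.$$

Choose $\sigma$ so that $d(\log M+1+C_0)/\log(1/\sigma)\le\epsilon/4$. Since $E(\theta_s)\le(j+1-\epsilon)n\le dn$, Lemma 1 yields
$$E|J\setminus\mathcal L_s|\le n-\frac{3\epsilon n}{4(j+1)}\le n-\frac{3\epsilon n}{4d}.$$
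Together with $E|J|\ge n-\epsilon n/(4d)$, this proves the lemma. □

## Appendix C

*Proof of Lemma 3:* We use two published facts. Marginals of log-concave functions are log-concave [11]. A log-concave density on $\mathcal R^d$ with mean zero and identity covariance is at least $2^{-8d}$ on the ball of radius $1/9$ about the origin [12, Theorem 5.14]. The idea of bounding the total effect of successive conditionings by a monotone potential is familiar from arguments such as that of [13].

Drop the index $i$ from $g,\mu,\Gamma,V,\mathcal E,U$. Up to a constant factor, $g_s$ is a marginal of the indicator of the convex set
$$\{(\mathbf x,x):\mathbf x\in K_s,\ x\in(1-r)x_i+rH_i\}.$$
It is therefore log-concave, and a change of variables gives
$$g_s(x)\ge2^{-8d}/V_s\quad\text{whenever}\quad|\Gamma_s^{-1/2}(x-\mu_s)|\le1/9.\tag{5}$$
Since $g_s$ vanishes outside $H_i$, it follows that $\mathcal E_s\subset H_i$.

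Let $a_1,\dots,a_d>0$ be the square roots of the eigenvalues of $\Gamma_s^{-1/2}\Gamma_{s+1}\Gamma_s^{-1/2}$, and let $b=\Gamma_s^{-1/2}(\mu_{s+1}-\mu_s)$. Define
$$\Delta_s=\sum_l(a_l-1)^2+|b|^2,\qquad U_s=\{\Delta_s>1/1600\}.$$

Outside $U_s$, both $|b|$ and every $|a_l-1|$ are at most $1/40$. Thus $V_{s+1}=V_s\prod_la_l\le2^dV_s$, and for $x\in\mathcal E_s$,
$$|\Gamma_{s+1}^{-1/2}(x-\mu_{s+1})|\le\frac{40}{39}\left(\frac1{20}+\frac1{40}\right)<\frac19.$$
Applying (5) at stage $s+1$ proves a).

For b), the law of total covariance gives
$$E\Big(\sum_la_l^2+|b|^2\ \Big|\ \mathcal F_s\Big)=d.$$
Put $D_s=V_s^{1/d}$. By the arithmetic-geometric mean inequality,
$$\frac{D_{s+1}}{D_s}\le\frac1d\sum_la_l=\frac1{2d}\Big(\sum_la_l^2+|b|^2+d-\Delta_s\Big).$$
With $\lambda=1/(3200d)$, it follows that
$$E(D_{s+1}\mid\mathcal F_s)\le D_s-\lambda D_s\Pr\{U_s\mid\mathcal F_s\}.\tag{6}$$

Fix $t>0$. Let $\tau$ be the first $s<N$ with $D_s<2t$, and put $\tau=N$ if there is none. Summing (6) from $\tau$ onward gives
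$$\lambda\,E\Big(\sum_{\tau\le s<N}D_sI_{U_s}\ \Big|\ \mathcal F_0\Big)\le2t.$$
Hence the conditional expected number of stages at which $U_s$ occurs and $t\le D_s<2t$ is at most $2/\lambda$. Apply this with $t=2^kV_*^{1/d}$ for $k=0,1,\dots$. The expectation in b) is then at most
$$\frac2{\lambda V_*}\sum_{k\ge0}2^{-kd}\le\frac4{\lambda V_*},$$
as claimed. □

## Appendix D

*Proof of Theorem 3:* Use the mixture decomposition, the rescaling, and the notion of covering from Section III. Fix $i$. Let $\mathcal G_i$ be generated by the seeds, all components, all sample points other than $X_i$, and the results of the first $j$ preprocessing calculations involving $X_i$ (all of them, if there are fewer). By simulating the preprocessing, one can decide from $\mathcal G_i$ whether $X_i$ takes part in at most $j$ calculations.

Suppose that $i\in J$, and reveal these results one at a time. Each is the distance from $X_i$ to a point that is already known. We claim that $X_i$ stays uniform on $S\cap H_i$, where $S$ is $\mathcal R^d$ or a sphere, and that each result lowers $\dim S$ by at most one. Let $v$ be the volume of $S\cap H_i$ within $S$. Initially $v=1$.

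The distance to a known point may be constant on $S$, in which case nothing changes. Otherwise, revealing it amounts to revealing the intrinsic distance $u(X_i)$ from a known point of $S$. The level sets of $u$ are spheres, and its gradient along $S$ has length one almost everywhere. By the coarea formula, $X_i$ becomes uniform on the part of a level set inside $H_i$, which proves the claim. If $v'$ is the volume of that part, the density of $u(X_i)$ is $v'/v$.

Intrinsic distance is at most $\pi/2$ times Euclidean distance, so the values of $u$ on $S\cap H_i$ lie in an interval of length $2\sqrt d$. The conditional expectation of $1/v'$ is thus at most $2\sqrt d/v$. Hence the final volume $v_i$ satisfies $E(I_{\{i\in J\}}/v_i)\le(2\sqrt d)^j$.

Call $i$ *free* if $i\in J$, the point $X_i$ takes part in at most $j$ preprocessing calculations, and $v_i\ge\epsilon(2\sqrt d)^{-j}/4$. This event belongs to $\mathcal G_i$. By Markov's inequality, the expected number of free indices is at least $\epsilon n-\epsilon n/4-\epsilon n/4=\epsilon n/2$.

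An $s$-dimensional sphere meets a ball of radius $t$ in volume $O(t^s)$, uniformly in the sphere, and here $\dim S\ge d-j$. So for free $i$ and $r\le1/2$,
$$\Pr\{X_i\text{ covers }X\mid\mathcal G_i,X\}\le Cr^{d-j},\tag{7}$$
where $C$ depends only on $d$ and $\epsilon$.

Say that $i$ is *used* if the search outputs $i$ or makes a calculation involving $X_i$. At most $2F_n+1$ indices are used. For free $i$, this event is determined by $\mathcal G_i$ and $X$, because the search can be simulated until the first use. By (7), the expected number of free, used indices whose points cover $X$ is at most $Cr^{d-j}(2E(F_n)+1)$.

Since $X$ is independent of the sample and the preprocessing, the expected number of all free indices whose points cover $X$ is at least $\epsilon wnr^d/2$. Inequality (4) needed only regularity and bounded density, so it gives
$$\frac{\epsilon w}2nr^d-Cr^{d-j}(2E(F_n)+1)\le p_e+C_2(nr^d)^2.$$
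Take $nr^d=\kappa=\epsilon w/(8C_2)$ and $\delta=\epsilon w\kappa/8$. Then $2E(F_n)+1\ge\epsilon w\kappa\,r^{j-d}/(4C)$, which proves the theorem. □

## Appendix E

*Proof of Theorem 4:* We hide in the norm a function that takes distinct constant values on small cells. This device appears, for general continuous measurements, in [14, Remark 5].

Translate $H$ into the open positive orthant. For $l=-1,0,1,\dots$, put $z_l=-T_le_d$ with $T_l>0$, and let $\Theta_l$ be the set of unit vectors $(x-z_l)/|x-z_l|$, $x\in H$. These compact sets do not contain $e_d$, but they shrink to $e_d$ as $T_l\to\infty$. If $T_l$ increases fast enough, they have pairwise disjoint neighborhoods $O_l$ in the positive part of the unit sphere.

For each $n\ge1$, choose finitely many disjoint compact cells in $\Theta_n$, each of diameter at most $n^{-3}/\max_{x\in H}|x-z_n|$. By inner regularity, we can arrange that their union contains the direction of $X-z_n$ with probability at least $1-n^{-2}$. Let $\psi_n$ be a smooth even function on the sphere, supported in $O_n\cup(-O_n)$, with a different constant value on each cell. Define, for $x\ne0$,
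$$\|x\|=|x|\Big(1+\sum_{n\ge1}\eta_n\psi_n(x/|x|)\Big).$$
Choose the $\eta_n>0$ so small that the series converges with all derivatives and has a small $C^2$ norm. The Hessian of $\|x\|$ is then positive definite on the directions orthogonal to $x$. Thus $\|\cdot\|$ is a smooth norm, as close to $|\cdot|$ as we wish.

For each of the $n+1$ points $x=X,X_1,\dots,X_n$, calculate its distances to $z_{-1}$, $z_0$, and $z_n$. The first two are Euclidean distances. Since $|x+Te_d|^2-T^2$ is affine in $T$, they determine $|x-z_n|$. The third then gives the value of $\psi_n$ in the direction of $x-z_n$. If that direction lies in a cell, the value identifies the cell and locates $x$ to within $n^{-3}$.

This happens for all $n+1$ points with probability $1-O(1/n)$. All the distances $\|X-X_i\|$ are then known to within $O(n^{-3})$, and the algorithm outputs the index with the least estimate. Since $f$ is bounded and has bounded support, two given distances differ by $O(n^{-3})$ with probability $O(n^{-3})$. A union bound over the pairs shows that the output is the nearest neighbor with probability $1-O(1/n)$. □
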